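# THE EXACT STEP-SIZE THRESHOLD OF THE CORRECTED AND RELAXED INERTIAL PROXIMAL GRADIENT ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm CRIPGA of Weng-Law and Maingé minimizes the sum of an $L$-smooth convex function and a non-smooth convex function on a Hilbert space. It involves a step size $\mu$, a relaxation factor $\kappa\in(0,2)$ and correction coefficients tending to $\varepsilon\in[0,1)$. Its fast convergence is known for $\mu L<\frac{(1-\varepsilon)^2}{1+\varepsilon}\min\{1,2-\kappa\}$. We replace this bound by the exact threshold $h_*(\kappa,\varepsilon)$, given by a variational formula. For $\mu L<h_*$, under the other hypotheses of Weng-Law and Maingé, the iterates converge weakly, the values converge at the rate $o(n^{-2})$ and the subgradients vanish rapidly. Critical damping is also covered, with the rate $O(n^{-2})$. For $\mu L>h_*$, under a generic non-degeneracy condition on the parameters, the iterates can approach a cycle on a strongly convex finite-dimensional problem. We prove that $h_*=4/(4-(2-\kappa)(1+\varepsilon))$ whenever $\kappa\le1$, and that $h_*$ is strictly smaller than this number when $\varepsilon=0$ and $\kappa>\sqrt5-1$. The case $\mu L=h_*$ is left open.

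**Keywords.** Composite minimization; Correction term; Inertial algorithm; Periodic orbit; Step size; Zames–Falb multiplier.

**2020 Mathematics Subject Classification.** 90C25, 65K05, 93D10.

## 1. INTRODUCTION

Let $\mathcal H$ be a real Hilbert space. This paper is concerned with the problem

$$\min\{\Theta(x):=f(x)+g(x):\ x\in\mathcal H\},\tag{1.1}$$

under the assumptions

$$\begin{cases}g:\mathcal H\to(-\infty,\infty]\text{ is proper, convex and lower semicontinuous},\\ f:\mathcal H\to\mathbb R\text{ is convex and has an }L\text{-Lipschitz gradient},\\ S:=\operatorname{argmin}\Theta\ne\emptyset.\end{cases}\tag{1.2}$$

Weng-Law and Maingé [19] proposed the following method for solving it.

**CRIPGA.** Starting from $z_{-1},x_0,y_0\in\mathcal H$, compute for $n\ge0$

$$\begin{aligned}z_n&=x_n-\theta_n(y_n-x_n)-\eta_n(x_n-z_{n-1}),\qquad \theta_n=\frac{\nu_n-(1-\kappa)\nu_{n+1}}{e_*+\nu_{n+1}},\\ x_{n+1}&=\operatorname{prox}_{\mu g}(z_n-\mu\nabla f(z_n)),\\ y_{n+1}&=(1-\kappa)y_n+\kappa x_n.\end{aligned}\tag{1.3}$$

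We write $\dot u_n=u_n-u_{n-1}$ for any sequence $(u_n)$. Our standing condition on the parameters is

**(CP)** $\kappa\in(0,2)$; $\ \mu,e_*,\nu_n>0$; $\ 0<\liminf\dot\nu_n\le\limsup\dot\nu_n<\infty$; $\ \eta_n\to\varepsilon\in[0,1)$.

For large $n$, put

$$\tau_n=e_*+\nu_{n+1},\qquad \rho_n=1-(1-\kappa)\frac{\nu_{n+1}}{\nu_n},\qquad W_n=\rho_n^{-1}\tau_n^2(1-\eta_n).$$

We use two damping conditions, the second of which implies the first:

**(CD)** $\ \limsup_n\big(\dot W_{n+1}-e_*(1-\eta_n)\tau_n\big)<\infty$;

**(CD+)** $\ \limsup_n\dot W_n/\tau_n<(1-\varepsilon)e_*$.

For $\nu_n=n+\nu_0$ and constant $\eta_n$, they read $e_*\ge2/\kappa$ and $e_*>2/\kappa$, respectively.

The main result of [19], Theorem 5.1 there, gives weak convergence, the rate $o(n^{-2})$ and fast decay of subgradients. Its hypotheses imply (CP) and (CD+) (see Remark 5.2), and include the restriction

$$\mu L<\frac{(1-\varepsilon)^2}{1+\varepsilon}\min\{1,2-\kappa\}.\tag{1.4}$$

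This bound tends to zero as $\varepsilon\to1$, which suggests that a strong correction requires a short step. We show that it does not, and we determine the true restriction. For every $(\kappa,\varepsilon)\in(0,2)\times[0,1)$, Definition 3.1 gives a number $h_*=h_*(\kappa,\varepsilon)$ with the following properties.

1. If $\mu L<h_*$, then (CP) and (CD+) yield all the conclusions of [19, Theorem 5.1]. Under (CP) and (CD), weak convergence and the subgradient estimate persist, with the rate $O(n^{-2})$ (Theorem 5.1).

2. If $\mu L>h_*$, (CP) holds and $\nu_n\ne(\kappa-1)e_*$ for all $n$, then CRIPGA fails to converge on some strongly convex problem (Theorem 5.3).

3. For all $\kappa\le1$, and in an explicit region with $\kappa>1$, the threshold equals
$$h_{\rm lin}:=\frac4{4-(2-\kappa)(1+\varepsilon)}.\tag{1.5}$$
For all $\kappa>1$ it lies between $(2-\kappa)(1+\varepsilon)$ and $h_{\rm lin}$ (Proposition 3.3).

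The number $h_{\rm lin}$ is the stability limit of the limiting iteration for quadratic $f$ and $g=0$. It increases with $\varepsilon$, and tends to infinity as $(\kappa,\varepsilon)\to(0,1)$. Quadratics do not always give the right answer, however: as $\kappa\to2$ we find $h_*(\kappa,0)\sim2-\kappa$, whereas $h_{\rm lin}\to1$. We do not obtain a closed form for every $\kappa>1$, and we do not treat $\mu L=h_*$.

Section 2 discusses earlier work and reformulates the algorithm. Section 3 defines and evaluates the threshold. Section 4 contains the Lyapunov analysis, and Section 5 the main results.

**Remark 1.1.** We set $\bar\Theta=\Theta-\min\Theta$, $(t)_+=\max\{t,0\}$, $\mathbb T=\{\zeta\in\mathbb C:|\zeta|=1\}$, and

$$a=1-\kappa,\qquad \delta=a\varepsilon,\qquad \beta=\kappa(1-\varepsilon).$$

The letters $c,C$ denote positive constants that may change from line to line.

## 2. CONNECTION WITH THE STATE OF THE ART AND WITH A LIMIT SYSTEM

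### 2.1. Known results on related algorithms

For $\eta_n=0$, CRIPGA is the method RIGPA of Maingé–Labarre [15]. If also $\kappa=1$, it is a variant of FISTA [5]. Chambolle–Dossal [7] and Attouch–Peypouquet [2] obtained weak convergence and the rate $o(n^{-2})$ for that variant with supercritical damping. Subgradient estimates for FISTA and for another corrected scheme appear in [14] and [3].

Convergence of the iterates with critical damping was established by Jang–Ryu [11] for Nesterov's method, and by Boţ–Fadili–Nguyen [6], who also cover FISTA in Hilbert spaces. Both papers take $\mu L\le1$. We borrow their idea of subtracting the energies attached to two minimizers.

At $(\kappa,\varepsilon)=(1,0)$, formula (1.5) gives the familiar quadratic stability limit $4/3$ of Nesterov's method. Our subject is the whole two-parameter family, for which (1.4) is the best published general bound that we know. For a different corrected method, with smooth objective and $\mu L\le1$, Adly [1] enlarged the known parameter region and asked how much of the quadratic stability region remains valid for general objectives.

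### 2.2. Links with multipliers and cycles

Our tools include the O'Shea–Zames–Falb multipliers [20], brought to optimization by Lessard–Recht–Packard [13]. See [9] for sublinear rates by quadratic constraints, and [18] for the relation with the interpolation inequalities of [17].

For one nonlinearity and a stable time-invariant linear part, Kharitenko–Scherer [12] showed by duality at roots of unity that the multiplier test is exact when the dimension is unrestricted. Robust rotational cycles were used for the heavy-ball method by Goujaud–Taylor–Dieuleveut [10]; see also [16]. Section 5.2 adapts these ideas.

The present setting has two nonlinearities, variable coefficients and a double pole on the unit circle. Moreover, we need an accelerated rate without strong convexity. Lemmas 3.2 and 4.1–4.3 address these points.

### 2.3. An equivalent form of CRIPGA

Replacing $(f,g)$ by $(\mu f,\mu g)$, we assume until the end of Section 4 that **$\mu=1$ and $\nabla f$ is $h$-Lipschitz**, with $h>0$. Put

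$$w_n=z_n-x_{n+1},\qquad p_n=\nabla f(z_n),\qquad s_n=w_n-p_n\in\partial g(x_{n+1}).$$

We introduce the coefficients

$$\gamma_n=\frac{e_*\rho_n}{\tau_n},\quad \sigma_n=\frac{\tau_n-\eta_{n+1}\tau_{n+1}}{e_*},\quad \delta_n=\eta_n(1-\rho_n),\quad A_n=\frac{W_{n+1}}{e_*^2},\quad \pi_n=\sigma_n-\dot A_{n+1},$$

and the vectors

$$\begin{aligned}\omega_n&=x_n+e_*^{-1}\big(\nu_n(x_n-y_n)+\eta_n\tau_nw_{n-1}\big),\\ v_n&=\gamma_n(\omega_n-x_n)=\theta_n(x_n-y_n)+\eta_n\rho_nw_{n-1}.\end{aligned}\tag{2.1}$$

**Proposition 2.1.** *Under (CP), we have*

$$\dot\omega_{n+1}=-\sigma_nw_n,\qquad \dot x_{n+1}=v_n-w_n+\delta_nw_{n-1},\tag{2.2}$$

$$\|\dot v_{n+1}+\beta w_n\|\le O(n^{-1})\|v_n\|+o(1)(\|w_n\|+\|w_{n-1}\|).\tag{2.3}$$

*For large $n$, the numbers $n\gamma_n$ and $\sigma_n/n$ lie between two positive constants, and*

$$\gamma_n\sigma_n\to\beta,\quad \delta_n\to\delta,\quad \frac{\sigma_n}{\gamma_n}=A_n+O(n),\quad \frac{A_n}{\tau_n^2}\to A_*>0,\quad \pi_n=o(n^2).\tag{2.4}$$

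*Finally, for large $n$, (CD) gives $\pi_n\ge-C$ and (CD+) gives $\pi_n\ge cn$.*

*Proof.* The first line of (1.3) reads $\dot x_{n+1}=\theta_n(x_n-y_n)+\eta_nw_{n-1}-w_n$, which is the second identity in (2.2). Since $x_{n+1}-y_{n+1}=\dot x_{n+1}+a(x_n-y_n)$, we also have

$$e_*\dot\omega_{n+1}=\tau_n\big(\dot x_{n+1}-\theta_n(x_n-y_n)-\eta_nw_{n-1}\big)+\eta_{n+1}\tau_{n+1}w_n=-e_*\sigma_nw_n.$$

The estimates on the coefficients follow from $cn\le\tau_n\le Cn$, $\dot\tau_n=O(1)$ and $\rho_n=\kappa+O(n^{-1})$. These facts also give $\gamma_{n+1}/\gamma_n=1+O(n^{-1})$. Hence (2.3) follows from

$$v_{n+1}=\frac{\gamma_{n+1}}{\gamma_n}(v_n-\gamma_n\sigma_nw_n-\gamma_n\dot x_{n+1}).$$

For the last assertion, note that $e_*^2\pi_n=e_*(1-\eta_{n+1})\tau_{n+1}-\dot W_{n+2}+O(1)$. $\square$

The limit form of these relations is

$$\dot x_{n+1}=v_n-w_n+\delta w_{n-1},\quad \dot v_{n+1}=-\beta w_n,\quad z_n=x_{n+1}+w_n,\quad s_n=w_n-p_n.\tag{2.5}$$

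Set

$$P(\zeta)=(1-a\zeta)(1-\varepsilon\zeta)=\beta\zeta+(1-\zeta)(1-\delta\zeta),\qquad \Gamma(\zeta)=\frac{P(\zeta)}{(1-\zeta)^2}.$$

For $\zeta\in\mathbb T\setminus\{1\}$ and $w,p\in\mathbb C$, system (2.5) has the following *harmonic solution* in $\mathbb C\simeq\mathbb R^2$:

$$w_n=w\zeta^{-n},\qquad p_n=p\zeta^{-n},\qquad v_n=-\frac{\beta\zeta}{1-\zeta}w_n,\qquad x_{n+1}=-\Gamma(\zeta)w_n.\tag{2.6}$$

## 3. A FREQUENCY FRAMEWORK FOR THE STUDY OF THE METHOD

### 3.1. The threshold and a general result on multipliers

Along (2.6), the quantities

$$\langle p_n,z_n-z_{n-k}\rangle-\tfrac1{2h}\|p_n-p_{n-k}\|^2\qquad\text{and}\qquad\langle s_n,x_{n+1}-x_{n+1-k}\rangle$$

do not depend on $n$. Their respective values are

$$R_k^f=\operatorname{Re}\big[(1-\zeta^k)\big((1-\Gamma)\bar pw-h^{-1}|p|^2\big)\big],\qquad R_k^g=-\operatorname{Re}\big[(1-\zeta^k)\Gamma\,(\bar w-\bar p)w\big].$$

Let $\mathcal M$ be the set of functions on $\mathbb T$ of the form

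$$m(\zeta)=\sum_{k\in\mathbb Z\setminus\{0\}}c_k(1-\zeta^k),\qquad c_k\ge0,\quad\sum_kc_k<\infty.$$

Note that $\operatorname{Re}m\ge0$. For $m_f,m_g\in\mathcal M$, with coefficients $c_k^f,c_k^g$, put $\Lambda=m_f(\Gamma-1)-m_g\Gamma$ and

$$\mathcal Q_h:=-\sum_k(c_k^fR_k^f+c_k^gR_k^g)=\operatorname{Re}(m_g\Gamma)|w|^2+\operatorname{Re}(\Lambda\bar pw)+\frac{\operatorname{Re}m_f}{h}|p|^2.\tag{3.1}$$

**Definition 3.1.** A pair $(m_f,m_g)\in\mathcal M^2\setminus\{(0,0)\}$ is *$h$-admissible* if $\mathcal Q_h\ge0$ for all $\zeta\in\mathbb T\setminus\{1\}$ and $w,p\in\mathbb C$. Equivalently,

$$\operatorname{Re}(m_g\Gamma)\ge0,\qquad h|\Lambda|^2\le4\operatorname{Re}(m_g\Gamma)\operatorname{Re}m_f\qquad\text{on }\mathbb T\setminus\{1\}.\tag{3.2}$$

The threshold is

$$h_*(\kappa,\varepsilon):=\sup\{h>0:\text{ an }h\text{-admissible pair exists}\}.$$

For $m_f=m_g=1-\zeta$ we have

$$\Lambda=-(1-\zeta),\qquad 2\operatorname{Re}m_f=|1-\zeta|^2,\qquad 2\operatorname{Re}(m_g\Gamma)=2-\beta-2\delta\operatorname{Re}\zeta.$$

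This pair is therefore $h_0$-admissible, where

$$h_0:=2-\beta-2|\delta|=\begin{cases}(1+a)(1+\varepsilon)&\text{if }a\le0,\\ 1+a+\varepsilon-3a\varepsilon&\text{if }a\ge0.\end{cases}\tag{3.3}$$

In both cases $h_0>0$.

The next lemma supplies multipliers regular enough for a Lyapunov analysis.

**Lemma 3.2.** *Let $0<h<h_*$. There are $m_f,m_g\in\mathcal M$, with finitely many nonzero coefficients, such that*

$$c_1^f,c_1^g>0,\qquad \sum_kkc_k^f=\sum_kkc_k^g=1,\qquad \sum_kk^2c_k^f=\sum_kk^2c_k^g,\tag{3.4}$$

*and, for some $c>0$ and all $\zeta\in\mathbb T\setminus\{1\}$, $w,p\in\mathbb C$,*

$$\mathcal Q_h\ge c\big(|w|^2+|(1-\zeta)p|^2\big).\tag{3.5}$$

### 3.2. Proof of Lemma 3.2

Take an $h'$-admissible pair with $h'>h$, and write $\zeta=e^{-it}$. Steps (A1) and (A2) apply to every admissible pair.

**(A1) Moments.** Taking $p=0$ and then $p=w$ in (3.1) gives

$$\operatorname{Re}(m_g\Gamma)\ge0,\qquad \operatorname{Re}\big(m_f(\Gamma-1+1/h')\big)\ge0.\tag{3.6}$$

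Moreover,

$$|1-\zeta|^2\Gamma=-\bar\zeta P(\zeta)=-\beta-i(1-\delta)t+O(t^2).\tag{3.7}$$

Thus each $m\in\{m_f,m_g\}$ satisfies $\operatorname{Re}m\le C|t|\,|\operatorname{Im}m|$ near $t=0$. By the Cauchy–Schwarz inequality,

$$|\operatorname{Im}m|^2=\Big|\sum_kc_k\sin kt\Big|^2\le2\Big(\sum_kc_k\Big)\operatorname{Re}m.$$

Consequently $\operatorname{Re}m=O(t^2)$, and Fatou's lemma yields $M_2:=\sum k^2c_k<\infty$. With $M_1=\sum kc_k$, we have $m=iM_1t+\frac12M_2t^2+o(t^2)$. So (3.6) and (3.7) imply

$$\beta M_2\le2(1-\delta)M_1.\tag{3.8}$$

The same expansion shows that $\operatorname{Re}(m_g\Gamma)$ is bounded. By (3.2), $\Lambda=(m_f-m_g)\Gamma-m_f=O(t)$, whence

$$m_f-m_g=O(t^3).\tag{3.9}$$

The two multipliers therefore have the same $M_1$ and the same $M_2$. The pair is nonzero, so $M_2>0$, and $M_1>0$ by (3.8). We normalize $M_1=1$.

**(A2) The bound $\operatorname{Re}m_f\ge c|1-\zeta|^2$.** Near $\zeta=1$ this follows from $M_2>0$. It remains to exclude a zero $\zeta_0\ne1$ of $\operatorname{Re}m_f$.

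At such a point, $\zeta_0^k=1$ whenever $c_k^f>0$, so $m_f(\zeta_0)=0$. By (3.2), $\Lambda(\zeta_0)=0$. Since $\Gamma(\zeta_0)\ne0$, we get $m_g(\zeta_0)=0$ too. Both multipliers are then invariant under $\zeta\mapsto\zeta_0\zeta$. At $\zeta_0e^{-it}$ it follows that $\Lambda=-it+O(t^2)$, whereas $\operatorname{Re}(m_g\Gamma)\operatorname{Re}m_f=O(|t|^3)$. This contradicts (3.2).

**(A3) Strict positivity.** By (A2),

$$\mathcal Q_h=\mathcal Q_{h'}+(1/h-1/h')\operatorname{Re}(m_f)|p|^2\ge c|(1-\zeta)p|^2.$$

Since $h_0>0$, the form attached to $(1-\zeta,1-\zeta)$ is at least $c|w|^2-C|(1-\zeta)p|^2$. Add a small positive multiple of this pair to $(m_f,m_g)$. The resulting pair satisfies (3.5), (3.9) and $c_1^f,c_1^g>0$.

**(A4) Reduction to finite support.** The function $\Phi=(m_f-m_g)/(1-\zeta)^3$ is bounded, and its Fourier coefficients $\phi_k$ are real. In terms of $\varpi=(1-\zeta)p$,

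$$\mathcal Q_h=\operatorname{Re}(m_g\Gamma)|w|^2+\operatorname{Re}\Big[\zeta\Big(\frac{m_f}{1-\zeta}-P\Phi\Big)\bar\varpi w\Big]+\frac{\operatorname{Re}m_f}{h|1-\zeta|^2}|\varpi|^2.\tag{3.10}$$

For $m=1-\zeta^k$, the functions $\operatorname{Re}(m\Gamma)$, $m/(1-\zeta)$ and $\operatorname{Re}m/|1-\zeta|^2$ extend continuously to $\mathbb T$ and are bounded by $Ck^2$. Hence all the functions in (3.10), except possibly $\Phi$, are continuous. They also vary continuously in the uniform norm when the coefficients vary in the norm $\sum k^2|c_k|$.

Choose an even $\psi\in C_c^\infty(-1,1)$ with $\psi(0)=1$ and nonnegative Fourier transform. Put $\Phi_N=\sum_k\psi(k/N)\phi_k\zeta^k$. This is the convolution of $\Phi$ with a nonnegative approximate identity. The form (3.10) is affine in $\Phi$. Averaging (3.5) and using uniform continuity, we see that for large $N$ it remains at least $\frac c2(|w|^2+|\varpi|^2)$ when $\Phi$ is replaced by $\Phi_N$.

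Let $\lambda_k$ and $\lambda_k^N$ be the Fourier coefficients of $(1-\zeta)^3\Phi$ and $(1-\zeta)^3\Phi_N$. We claim that

$$\sum_kk^2|\lambda_k^N-\lambda_k|\to0.\tag{3.11}$$

If $\Delta$ denotes the backward difference, then $\Delta^3\phi=\lambda$. Since $\phi_k\to0$ and $\sum k^2|\lambda_k|<\infty$, summation of tails gives $\Delta^j\phi_k=o(|k|^{-j})$ for $j=0,1,2$. The discrete Leibniz rule gives

$$|\lambda_k^N-\psi(k/N)\lambda_k|\le C\sum_{j=1}^3N^{-j}\max_{|i-k|\le3}|\Delta^{3-j}\phi_i|,$$

and the left side vanishes for $|k|>N+3$. After multiplication by $k^2$ and summation, the $j$th term is $N^{-j}\sum_{|k|\le N+3}o(|k|^{j-1})=o(1)$. Dominated convergence now proves (3.11).

For $k\ne0$ we have $\lambda_k=c_k^g-c_k^f$. Define

$$c_k^{f,N}=\mathbf 1_{|k|\le N}\min\{c_k^f,c_k^g\}+(-\lambda_k^N)_+,\qquad c_k^{g,N}=\mathbf 1_{|k|\le N}\min\{c_k^f,c_k^g\}+(\lambda_k^N)_+.$$

These sequences are nonnegative and finitely supported, and they converge to $c^f,c^g$ in the weighted norm. The associated multipliers satisfy $m_f^N-m_g^N=(1-\zeta)^3\Phi_N$, since both sides vanish at $1$ and have the same coefficients of nonzero index. Their first and second moments therefore agree. For large $N$ they satisfy (3.5), and their coefficients $c_1$ and first moment are positive. Dividing by the first moment completes the proof. $\square$

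### 3.3. Evaluating the threshold

**Proposition 3.3.** *Let $\kappa\in(0,2)$ and $\varepsilon\in[0,1)$.*

**(i)** *We have $h_0\le h_*\le h_{\rm lin}$. In particular, $h_*\ge(2-\kappa)(1+\varepsilon)$ for $\kappa\ge1$.*

**(ii)** *If $\kappa\le1$, or if $\kappa>1$ and $2\kappa(\kappa-1)^2\le\varepsilon^2(1-\varepsilon)$, then $h_*=h_{\rm lin}$.*

**(iii)** *If $\varepsilon=0$ and $\kappa>\sqrt5-1$, then*

$$2-\kappa\le h_*\le\frac{16(\kappa-1)(2-\kappa)}{\kappa^4}<h_{\rm lin}.$$

*Proof.* **(i)** The lower bound is (3.3). For an $h$-admissible pair, $m_f(-1)>0$ by (A2). So (3.6) gives $1/h\ge1-\Gamma(-1)=1/h_{\rm lin}$.

**(ii)** Put

$$\alpha_1=2-a-\varepsilon,\qquad \alpha_2=1-\delta,\qquad h=h_{\rm lin}=\frac4{\alpha_1+\alpha_2},\qquad r=h\alpha_2-1.$$

Direct computation gives

$$\Gamma-1=\frac{\zeta(\alpha_1-\alpha_2\zeta)}{(1-\zeta)^2},\qquad \Gamma-1+\frac1h=\frac{(1+\zeta)(1-r\zeta)}{h(1-\zeta)^2},$$

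$$1-r=\frac{h\beta}2,\qquad r-\varepsilon=\frac h4(1+a)(1-\varepsilon)^2,\qquad \alpha_0:=\alpha_2-\alpha_1r=\frac{h\beta^2}4.$$

Thus $\varepsilon<r<1$ and $\alpha_0>0$. The function

$$\chi(y)=\frac{\alpha_1-\alpha_2y}{1-ry}=\alpha_1-\alpha_0\sum_{k\ge1}r^{k-1}y^k$$

is positive and decreasing on $[-1,1]$, with $\chi(-1)/\chi(1)=2/(1+r)\le2$.

Given a positive function $\lambda$ on $\mathbb T$, consider

$$m_f=\lambda\,\frac{1-\zeta}{1-r\zeta},\qquad m_g=\lambda\,\frac{1-\zeta}{P(\zeta)}\,\chi(\bar\zeta).$$

Then $m_g\Gamma=-\overline{m_f(\Gamma-1)}$. Also, $m_f(\Gamma-1+1/h)=\frac{\lambda}{h}\frac{1+\zeta}{1-\zeta}$ is purely imaginary. It follows that

$$\mathcal Q_h=h^{-1}\operatorname{Re}(m_f)\,|w-p|^2.$$

It suffices to choose $\lambda$ so that $m_f,m_g\in\mathcal M$. For the choices below, both functions are smooth and vanish at $1$. So we only have to check that their Fourier coefficients of nonzero index are nonpositive.

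*Case $a\ge0$.* Take $\lambda=|1-\varepsilon\zeta|^2$. We have

$$\frac{(1-y)(1-\varepsilon y)}{1-ry}=1-\sum_{k\ge1}\mathsf a_ky^k,\qquad (1-\varepsilon y)\chi(y)=\alpha_1-\sum_{k\ge1}\mathsf b_ky^k,$$

where $\mathsf a_1=1-r+\varepsilon$, $\mathsf b_1=\alpha_0+\varepsilon\alpha_1$ and, for $k\ge2$,

$$\mathsf a_k=(1-r)(r-\varepsilon)r^{k-2},\qquad \mathsf b_k=\alpha_0(r-\varepsilon)r^{k-2}.$$

Both sequences are nonnegative and nonincreasing. Now

$$m_f=(1-\varepsilon\bar\zeta)\Big(1-\sum_{k\ge1}\mathsf a_k\zeta^k\Big),\qquad m_g=\Big(1-(1-a)\sum_{j\ge1}a^{j-1}\zeta^j\Big)\Big(\alpha_1-\sum_{k\ge1}\mathsf b_k\bar\zeta^k\Big).$$

The coefficients of $m_f$ of nonzero index are $-\varepsilon$ at $-1$ and $-\mathsf a_k+\varepsilon\mathsf a_{k+1}$ at $k\ge1$. Those of $m_g$ at $k\ge1$ and at $-k$ are, respectively,

$$-(1-a)a^{k-1}(1-\varepsilon a)\chi(a)\qquad\text{and}\qquad-\mathsf b_k+(1-a)\sum_{j\ge1}a^{j-1}\mathsf b_{k+j}.$$

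All these numbers are nonpositive.

*Case $a<0$.* Take $\lambda=1$, so that $m_f=1-(1-r)\sum_{k\ge1}r^{k-1}\zeta^k\in\mathcal M$. For $k\ge1$, the coefficients of $m_g$ at $-k$ and at $k$ are

$$-\alpha_0r^{k-1}\frac{1-r}{P(r)}\qquad\text{and}\qquad-\frac{\varepsilon^k(1-\varepsilon)\chi(\varepsilon)-a^k(1-a)\chi(a)}{\varepsilon-a}.$$

The first is negative. The second is nonpositive because $\chi(a)\le2\chi(\varepsilon)$, while the hypothesis gives $2a^2(1-a)\le\varepsilon^2(1-\varepsilon)$ and hence $|a|\le\varepsilon$.

**(iii)** Take an $h$-admissible pair with $M_1=1$. By (3.8), $M_2\le2/\kappa$. For every integer $k$,

$$2k-k^2\le\tfrac12\big(1-(-1)^k\big)\le k^2.$$

Hence $m_g(-1)\le2M_2$ and $m_f(-1)\ge2(2-M_2)$. The ratio $\varrho=m_g(-1)/m_f(-1)$ is therefore at most $1/(\kappa-1)$. At $\zeta=-1$, condition (3.2) reads

$$h\le\frac{16\varrho(2-\kappa)}{\big(2+\kappa+\varrho(2-\kappa)\big)^2}.$$

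The right side increases strictly up to $\varrho=(2+\kappa)/(2-\kappa)$, where it equals $h_{\rm lin}$. This value of $\varrho$ exceeds $1/(\kappa-1)$ when $\kappa>\sqrt5-1$. Substituting $\varrho=1/(\kappa-1)$ gives the result. $\square$

## 4. PRELIMINARY CONVERGENCE ANALYSIS

Throughout this section, (1.2) and (CP) hold, $0<h<h_*$, and the multipliers are those of Lemma 3.2. **All constants, starting indices and $o(1)$ terms depend only on the parameters and on $h$.** In particular, they do not depend on $f$, $g$ or the initial data.

### 4.1. An intermediate dissipation inequality

Convexity and smoothness give the classical inequalities (see [4, Theorem 18.15])

$$\begin{aligned}I^f_{n,j}&:=f(z_j)-f(z_n)+\langle p_n,z_n-z_j\rangle-\tfrac1{2h}\|p_n-p_j\|^2\ge0,\\ I^g_{n,j}&:=g(x_{j+1})-g(x_{n+1})+\langle s_n,x_{n+1}-x_{j+1}\rangle\ge0.\end{aligned}$$

Define

$$\begin{aligned}D_n&=I^f_{n,n-1}+I^g_{n,n-1},\\ \Psi_n&=f(z_n)-\langle p_n,w_n\rangle+g(x_{n+1})-\min\Theta,\\ Q_n&=\big(1-\tfrac\beta2\big)\|w_n\|^2-\delta\langle w_n,w_{n-1}\rangle+\langle\dot p_n,w_{n-1}\rangle+\tfrac1{2h}\|\dot p_n\|^2.\end{aligned}$$

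By convexity and the descent lemma, for $q\in S$,

$$0\le\bar\Theta(x_{n+1})-\Psi_n\le\tfrac h2\|w_n\|^2,\qquad \Psi_n\le\langle w_n,x_{n+1}-q\rangle.\tag{4.1}$$

Expanding the definitions gives $D_n+\dot\Psi_n=\langle w_n,\dot x_{n+1}\rangle-\langle\dot p_n,w_{n-1}\rangle-\frac1{2h}\|\dot p_n\|^2$. By (2.2), this becomes

$$\langle w_n,v_n\rangle-\tfrac\beta2\|w_n\|^2=\dot\Psi_n+D_n+Q_n+(\delta-\delta_n)\langle w_n,w_{n-1}\rangle.\tag{4.2}$$

The form $Q_n$ need not be nonnegative, even on average. The next lemma shows that $D_n$ compensates for this.

**Lemma 4.1.** *There are an integer $K\ge1$, depending only on the multipliers, and a real sequence $(V_n)$ with the following property. If*

$$d_n:=\sum_{|j-n|\le K}\big(D_j+\|w_j\|^2+\|\dot p_j\|^2\big),$$

*then, for all large $n$,*

$$D_n+Q_n\ge c\,d_n+\dot V_{n+1}-Cn^{-2}\|v_n\|^2,\qquad |V_n|\le C\big(d_n+\|v_n\|\sqrt{d_n}\big).\tag{4.3}$$

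*Proof.* A *local form* will mean a finite linear combination, with real coefficients independent of $n$, of inner products between vectors $w_{n+i}$ and $\dot p_{n+j}$. We repeatedly use the following fact: a finite combination $\sum_i\lambda_it_{n+i}$ equals $(\sum_i\lambda_i)t_n$ plus the increment of another such combination. We choose $K$ large enough to cover the finitely many shifts occurring below.

**(b1) Combining the convexity inequalities.** For $k<0$, interpret $\sum_{j=n-k+1}^n$ as $-\sum_{j=n+1}^{n-k}$. The function values cancel in

$$\begin{aligned}X^f_{n,k}&:=I^f_{n,n-k}-\sum_{j=n-k+1}^nI^f_{j,j-1}\\&=\sum_{j=n-k+1}^n\Big(\langle p_n-p_j,\dot z_j\rangle+\tfrac1{2h}\|\dot p_j\|^2\Big)-\tfrac1{2h}\|p_n-p_{n-k}\|^2,\\ X^g_{n,k}&:=I^g_{n,n-k}-\sum_{j=n-k+1}^nI^g_{j,j-1}=\sum_{j=n-k+1}^n\langle s_n-s_j,\dot x_{j+1}\rangle.\end{aligned}$$

Put $X_n=\sum_k(c_k^fX^f_{n,k}+c_k^gX^g_{n,k})$. Since both first moments equal $1$,

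$$D_n+X_n=\sum_k\big(c_k^fI^f_{n,n-k}+c_k^gI^g_{n,n-k}\big)+\dot V'_{n+1}\ge\min\{c_1^f,c_1^g\}D_n+\dot V'_{n+1}.\tag{4.4}$$

Here $V'_n$ is a fixed combination of nearby terms $I^f_{j,j-1}$ and $I^g_{j,j-1}$. In particular, $|V_n'|\le Cd_n$.

**(b2) Eliminating the velocity.** By (2.2) and (2.3), each vector $\dot x_{j+1}$ or $\dot z_j$ occurring in $X_n$ equals $v_n$ plus a fixed combination of nearby $w_i$, up to an error of norm $o(1)\sqrt{d_n}+O(n^{-1})\|v_n\|$. After this substitution, the vector paired with $v_n$ in $X_n$ is

$$\ell_n=\sum_k\sum_{j=n-k+1}^n\big((c_k^f-c_k^g)(p_n-p_j)+c_k^g(w_n-w_j)\big).$$

This is a combination of nearby $w_i$ and $\dot p_i$. The coefficients of the $w_i$ sum to zero. Those of the $\dot p_i$ sum to $\sum_k(c_k^f-c_k^g)k(k-1)/2$, which is zero by (3.4). Thus $\ell_n=\dot u_{n+1}$, where $u_n$ is a combination of the same kind. We write

$$\langle v_n,\ell_n\rangle=\langle v_{n+1},u_{n+1}\rangle-\langle v_n,u_n\rangle-\langle\dot v_{n+1},u_{n+1}\rangle$$

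and apply (2.3) again. With $V_n''=-\langle v_n,u_n\rangle$, we obtain a local form $\widehat Q_n$ such that

$$Q_n-X_n=\widehat Q_n+\dot V''_{n+1}+o(1)d_n+O(n^{-1})\|v_n\|\sqrt{d_n}.\tag{4.5}$$

For sequences satisfying (2.5) exactly, the same computation holds without error terms.

**(b3) Identifying the local form.** The identities in (4.2), (4.4) and (4.5) are algebraic. We may therefore evaluate them on a harmonic solution (2.6), with $\delta_n=\delta$ and with all function values replaced by zero. Every scalar quantity is then independent of $n$.

The left side of (4.2) equals $(\|v_n\|^2-\|v_{n+1}\|^2)/(2\beta)=0$, so $D_n+Q_n=0$. The identity in (4.4) gives $D_n+X_n=-\mathcal Q_h$. Hence $\widehat Q_n=\mathcal Q_h$ on harmonic solutions.

**(b4) Conclusion.** On (2.6), a local form is a Hermitian form in $(w,(1-\zeta)p)$. Its matrix, which we call its symbol, is a trigonometric polynomial with real matrix coefficients. By (b3) and (3.5), the symbol of $\widehat Q_n-c(\|w_n\|^2+\|\dot p_n\|^2)$ is positive semidefinite on $\mathbb T$.

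The matrix Fejér–Riesz theorem [8] states that a matrix trigonometric polynomial which is positive semidefinite on $\mathbb T$ equals $F(\zeta)^*F(\zeta)$ there, for some matrix polynomial $F=\sum_{j\ge0}F_j\zeta^j$. Our symbol has real coefficients, so stacking the real and imaginary parts of the $F_j$ allows us to take them real. It is then the symbol of the nonnegative local form $\|\sum_jF_j(w_{n-j},\dot p_{n-j})^\top\|^2$.

Two local forms with the same symbol differ by the increment of a local form. Indeed, modulo such increments, every local form is a combination of

$$\langle w_n,w_{n-i}\rangle,\ \langle\dot p_n,\dot p_{n-i}\rangle\quad(i\ge0),\qquad \langle w_n,\dot p_{n-i}\rangle\quad(i\in\mathbb Z),$$

and these have linearly independent symbols. Therefore

$$\widehat Q_n\ge c(\|w_n\|^2+\|\dot p_n\|^2)+\dot V'''_{n+1}$$

for some local form $V_n'''$.

Now add (4.4) and (4.5). At the cost of one more increment, replace $D_n+\|w_n\|^2+\|\dot p_n\|^2$ by $d_n/(2K+1)$. Young's inequality absorbs the error terms and gives (4.3). $\square$

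### 4.2. Convergence of the energy

For $q\in S$, set

$$E_n(q)=\tfrac12\|\omega_n-q\|^2+A_n\bar\Theta(x_n),\qquad b_n=n^2d_n.$$

**Lemma 4.2.** *There is a real sequence $(G_n)$, independent of $q$, such that for all large $n$*

$$\dot E_{n+1}(q)+\dot G_{n+1}+c\,b_n+\pi_n\bar\Theta(x_{n+1})\le C\|v_n\|^2,\tag{4.6}$$

$$|G_n|\le C\big(b_n+n\|v_n\|\sqrt{b_n}\big).\tag{4.7}$$

*Proof.* Let $\mathcal R_n$ denote any term of size $o(1)b_n+O(1)\|v_n\|\sqrt{b_n}$. We have $\dot\omega_{n+1}=-\sigma_nw_n$ and $\omega_n-q=x_{n+1}-q+v_n/\gamma_n-\dot x_{n+1}$. Thus (2.4) gives

$$\tfrac12\|\omega_{n+1}-q\|^2-\tfrac12\|\omega_n-q\|^2+\sigma_n\langle w_n,x_{n+1}-q\rangle+A_n\Big(\langle w_n,v_n\rangle-\tfrac\beta2\|w_n\|^2\Big)=\mathcal R_n.$$

We apply (4.1) and (4.2), together with

$$\sigma_n\Psi_n+A_n\dot\Psi_n=A_{n+1}\Psi_n-A_n\Psi_{n-1}+\pi_n\Psi_n.$$

By (2.4) and (4.1), $\pi_n\Psi_n=\pi_n\bar\Theta(x_{n+1})+\mathcal R_n$. Since $|D_n+Q_n|\le Cd_n$, we also have $A_n(D_n+Q_n)=A_*\tau_n^2(D_n+Q_n)+\mathcal R_n$. Hence $\widetilde E_n=\frac12\|\omega_n-q\|^2+A_n\Psi_{n-1}$ satisfies

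$$\widetilde E_{n+1}-\widetilde E_n+\pi_n\bar\Theta(x_{n+1})+A_*\tau_n^2(D_n+Q_n)\le\mathcal R_n.$$

Insert (4.3), and note that $\tau_n^2\dot V_{n+1}=\tau_n^2V_{n+1}-\tau_{n-1}^2V_n+\mathcal R_n$. Young's inequality then gives (4.6) with

$$G_n=A_*\tau_{n-1}^2V_n+A_n\big(\Psi_{n-1}-\bar\Theta(x_n)\big).$$

The bound (4.7) follows from (4.1) and (4.3). $\square$

The corrected energy $E_n(q)+G_n$ has no evident lower bound, so summing (4.6) is not enough. We show instead that $\sum b_n$ is either bounded or grows exponentially, and then exclude the second possibility.

**Lemma 4.3.** *Assume also (CD). Then $\sum_nb_n<\infty$, the sequences $(x_n)$ and $(\omega_n)$ are bounded, and $E_n(q)$ converges for every $q\in S$. Under (CD+), we also have $\sum_nn\bar\Theta(x_n)<\infty$.*

*Proof.* Fix $q\in S$ and a large index $n_0$. The constants below do not depend on $n_0$. For $N\ge n_0$, put

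$$\Sigma_N=\sum_{n=n_0}^Nb_n,\qquad U_N=\max_{n_0\le n\le N}\big(E_n(q)+\|x_n-q\|^2\big),$$

and let $B=|E_{n_0}(q)+G_{n_0}|+\|x_{n_0}-q\|^2$.

**(c1) An alternative.** For $n_0\le n\le N$ we have $\|v_n\|^2+\bar\Theta(x_n)\le CU_N/n^2$. Sum (4.6) from $n_0$ to $N-1$, using $\pi_n\ge-C$ and (4.7). This gives

$$E_N(q)+c\Sigma_N\le B+C\big(b_N+\sqrt{U_Nb_N}+U_N/n_0\big).\tag{4.8}$$

By (2.2),

$$x_{n+1}=(1-\gamma_n)x_n+\gamma_n(\omega_n+r_n),\qquad r_n=\frac{\delta_nw_{n-1}-w_n}{\gamma_n},\qquad\|r_n\|^2\le Cb_n.\tag{4.9}$$

Since $\gamma_n\in(0,1)$, induction yields $U_N\le C(B+\Sigma_N+\max_{n_0\le n\le N}E_n(q))$. Using (4.8) at each index up to $N$, we get

$$U_N\le C\big(B+\Sigma_N+\sqrt{U_N\Sigma_N}+U_N/n_0\big).$$

For $n_0$ large, this implies

$$U_N\le C(B+\Sigma_N).\tag{4.10}$$

Insert (4.10) into (4.8), apply Young's inequality, and enlarge $n_0$ if necessary. For some $C_1>1$,

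$$\Sigma_N\le C_1(B+b_N)\qquad(N\ge n_0).$$

Thus $t_N=\Sigma_N-C_1B$ satisfies $t_N\ge\frac{C_1}{C_1-1}t_{N-1}$ for $N>n_0$. Either $\Sigma_N\le C_1B$ for all $N$, or $\Sigma_N$ grows exponentially. Neither $C_1$ nor $n_0$ depends on $f$ or $g$.

**(c2) Lipschitz functions.** Suppose that $f$ and $g$ are globally Lipschitz. Then $p_n,s_n,w_n$ are bounded. By (2.2) and (4.9), $\omega_n$, $x_n$ and $z_n$ grow at most polynomially, and so do $D_n$ and $\Sigma_N$. Hence $\Sigma_N\le C_1B$ for all $N$.

**(c3) General functions.** Fix $N$. Choose $\varrho$ larger than $\|\nabla f(q)\|$, $\|\nabla f(x_{n_0})\|$ and all $\|p_n\|,\|s_n\|$ with $0\le n\le N+K+1$. For $\varphi\in\{f,g\}$, consider the convex $\varrho$-Lipschitz envelope

$$\varphi_\varrho(x)=\inf_y\{\varphi(y)+\varrho\|x-y\|\}.$$

If $s\in\partial\varphi(x)$ and $\|s\|\le\varrho$, then $\varphi_\varrho(x)=\varphi(x)$ and $s\in\partial\varphi_\varrho(x)$. The conjugate of $f_\varrho$ is $f^*$ plus the indicator of a ball. It is $h^{-1}$-strongly convex, so $\nabla f_\varrho$ is $h$-Lipschitz [4, Theorem 18.15].

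Consequently $q$ minimizes $f_\varrho+g_\varrho$, with minimum value $\min\Theta$. Started from the same data, the algorithm for $(f_\varrho,g_\varrho)$ has the same iterates through step $N+K+1$, and the same $B$ and $\Sigma_N$. By (c2), $\Sigma_N\le C_1B$. Since $N$ is arbitrary, $\sum b_n<\infty$.

**(c4) Consequences.** By (4.10), $(U_N)$ is bounded. Thus $\|v_n\|^2+\bar\Theta(x_n)=O(n^{-2})$ along the given trajectory, and $G_n\to0$. By (4.6), the increments of $E_n(q)+G_n$ are bounded above by a summable sequence. Since $E_n(q)+G_n$ is bounded below, it converges, and so does $E_n(q)$. Under (CD+), we have $\pi_n\ge cn$, and summing (4.6) gives the last assertion. $\square$

## 5. MAIN CONVERGENCE RESULTS AND THEIR SHARPNESS

### 5.1. General parameters below the threshold

**Theorem 5.1.** *Assume (1.2), (CP), (CD) and*

$$\mu L<h_*(\kappa,\varepsilon).$$

*For all initial data, the sequences $(x_n)$, $(y_n)$ and $(z_n)$ generated by (1.3) converge weakly to the same point of $S$. Moreover,*

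$$\bar\Theta(x_n)=O(n^{-2}),\qquad \|\dot x_n\|+\|\dot y_n\|=O(n^{-1}),\tag{5.1}$$

$$\sum_nn^2\|\xi_n^*\|^2<\infty\quad\text{for some }\xi_n^*\in\partial\Theta(x_n).\tag{5.2}$$

*If (CD+) holds, then in addition*

$$\bar\Theta(x_n)=o(n^{-2}),\quad \|\dot x_n\|+\|\dot y_n\|=o(n^{-1}),\quad \sum_nn\big(\bar\Theta(x_n)+\|\dot x_n\|^2+\|\dot y_n\|^2\big)<\infty.\tag{5.3}$$

*Proof.* Choose $h\in(\mu L,h_*)$ and normalize $\mu=1$. By (2.1), (2.2) and $\theta_n\to\kappa$,

$$\|\dot x_{n+1}\|+\|\dot y_{n+1}\|+\|x_n-y_n\|\le C\big(\|v_n\|+\|w_n\|+\|w_{n-1}\|\big).\tag{5.4}$$

Lemma 4.3 therefore gives (5.1). The vector $\xi_{n+1}^*=s_n+\nabla f(x_{n+1})$ belongs to $\partial\Theta(x_{n+1})$ and has norm at most $(1+h)\|w_n\|$. This proves (5.2).

For weak convergence we argue as in [6, 11]. The sequence $(x_n)$ is bounded, and its weak cluster points lie in $S$. Let $q,q'$ be two of them. Since $E_n(q)-E_n(q')$ converges, so does $\langle\omega_n,q-q'\rangle$. In (4.9) we have $r_n\to0$ and $\sum\gamma_n=\infty$, so $\langle x_n,q-q'\rangle$ converges too. Its limit equals both $\langle q,q-q'\rangle$ and $\langle q',q-q'\rangle$, whence $q=q'$. Finally, $x_n-y_n\to0$ and $z_n-x_{n+1}\to0$.

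Now assume (CD+), and write $\equiv$ for equality up to an absolutely summable sequence. The bounded sequence $Y_n=\omega_n-x_n=v_n/\gamma_n$ satisfies

$$\dot Y_{n+1}=-\gamma_nY_n-\sigma_nw_n+w_n-\delta_nw_{n-1}.$$

Since $\sum b_n<\infty$, we have $\sum\|w_n\|<\infty$ and $\sum\|\dot Y_n\|^2<\infty$. Hence

$$\tfrac12\|Y_{n+1}\|^2-\tfrac12\|Y_n\|^2\equiv-\gamma_n\|Y_n\|^2-\sigma_n\langle w_n,Y_n\rangle.$$

By (2.4), (4.2) and (4.1), in that order,

$$\sigma_n\langle w_n,Y_n\rangle\equiv A_n\langle w_n,v_n\rangle\equiv A_n\dot\Psi_n\equiv A_n\big(\bar\Theta(x_{n+1})-\bar\Theta(x_n)\big).$$

Thus $J_n=\frac12\|Y_n\|^2+A_n\bar\Theta(x_n)$ satisfies

$$\dot J_{n+1}+\gamma_n\|Y_n\|^2\equiv\dot A_{n+1}\bar\Theta(x_{n+1})\le Cn\bar\Theta(x_{n+1}).$$

The last expression is summable by Lemma 4.3. Therefore $J_n$ converges and $\sum\|Y_n\|^2/n<\infty$. It follows that $\sum J_n/n<\infty$, so $J_n\to0$. Together with (5.4), this proves (5.3). $\square$

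**Remark 5.2.** Theorem 5.1 contains [19, Theorem 5.1]. That result assumes (CP) and, for some $\lambda\in[0,1)$ and all large $n$,

$$\eta_{n+1}\le\lambda\tau_n/\tau_{n+1},\qquad \dot W_n\le(1-\lambda)\beta_n\tau_n,$$

where $\beta_n\ge0$ and $\sup\beta_n<e_*$. The first inequality forces $\lambda\ge\varepsilon$, so (CD+) holds. By Proposition 3.3, (1.4) implies $\mu L<h_*$.

### 5.2. Cycling above the threshold

**Theorem 5.3.** *Assume (CP), $\mu L>h_*(\kappa,\varepsilon)$ and*

$$\nu_n\ne(\kappa-1)e_*\quad\text{for all }n\ge0.\tag{5.5}$$

*Then there are a finite-dimensional space $\mathcal H$, functions $f,g$ satisfying (1.2) with $g$ finite and strongly convex, and a nonconstant periodic sequence $(x_n^\circ)$, such that $x_n-x_n^\circ\to0$ for a nonempty open set of initial data. For these data, $(x_n)$ does not converge and $\bar\Theta(x_n)\not\to0$.*

Condition (5.5) is automatic for $\kappa\le1$. In general it excludes countably many values of $e_*$, and it always holds after finitely many indices have been discarded.

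*Proof.* Put $h=\mu L$ and normalize $\mu=1$.

**(d1) A separation argument.** We claim that there are an integer $T\ge2$ and finitely many triples $(\zeta_i,w^i,p^i)$, with $\zeta_i^T=1$ and $\zeta_i\ne1$, such that

$$\sum_iR_k^f(\zeta_i,w^i,p^i)>0,\qquad \sum_iR_k^g(\zeta_i,w^i,p^i)>0\qquad(1\le k<T).\tag{5.6}$$

Suppose not. For each $T$, the vectors formed by these sums make up a convex cone in $\mathbb R^{2(T-1)}$ that misses the open positive orthant. Separation gives nonnegative coefficients $c_k^{f,T},c_k^{g,T}$, of combined mass $1$, such that $\mathcal Q_h\ge0$ at all $T$th roots of unity other than $1$. We represent the indices modulo $T$ in $(-T/2,T/2]$.

Along a subsequence, each coefficient converges, and the two masses converge to numbers $\mathsf m_f,\mathsf m_g$ with sum $1$. Using the limiting coefficients, define the continuous functions

$$m_f=\mathsf m_f-\sum_{k\ne0}c_k^f\zeta^k,\qquad m_g=\mathsf m_g-\sum_{k\ne0}c_k^g\zeta^k.$$

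By Fatou's lemma, $m_f(1),m_g(1)\ge0$.

For smooth $\varphi$, the averages $T^{-1}\sum_{\zeta^T=1}\varphi(\zeta)\zeta^k$ are $O((1+|k|)^{-2})$, uniformly for $|k|\le T/2$. By dominated convergence, the discrete averages of $\varphi m_f^T$ and $\varphi m_g^T$ tend to the integrals of $\varphi m_f$ and $\varphi m_g$. Testing against nonnegative smooth functions that vanish near $1$, we conclude that the right side of (3.1) is nonnegative for $(m_f,m_g)$.

Now (3.6) and (3.7) force $m_f(1),m_g(1)\le0$. Both numbers are therefore zero, and no mass is lost in the limit. So $(m_f,m_g)$ is an $h$-admissible pair, contradicting $h>h_*$. This proves (5.6).

**(d2) Construction of the functions.** Take the direct sum of the harmonic solutions (2.6) given by these triples. It is a $T$-periodic solution of (2.5) in a Euclidean space, which we mark with the superscript $\circ$. The norm $\|p_n^\circ\|$ is constant. For $j\not\equiv n\pmod T$, (5.6) gives

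$$\langle p_j^\circ,z_j^\circ-z_n^\circ\rangle>\tfrac1{2h}\|p_j^\circ-p_n^\circ\|^2,\qquad \langle s_j^\circ,x_{j+1}^\circ-x_{n+1}^\circ\rangle>0.\tag{5.7}$$

In particular, $(x_n^\circ)$ is not constant. For a small $\iota>0$, define

$$\varphi(y)=\max_j\langle p_j^\circ,y-z_j^\circ+p_j^\circ/h\rangle,\qquad f(z)=\min_y\Big\{\varphi(y)+\tfrac h2\|z-y\|^2\Big\},$$

$$g(x)=\max_j\Big\{\langle s_j^\circ,x-x_{j+1}^\circ\rangle+\tfrac\iota2\|x-x_{j+1}^\circ\|^2\Big\}.$$

The function $f$ is convex, with bounded $h$-Lipschitz gradient. The function $g$ is finite and strongly convex. Hence (1.2) holds.

By (5.7) and the constancy of $\|p_j^\circ\|$, only the $n$th piece of $\varphi$ is active at $z_n^\circ-p_n^\circ/h$. Thus $\nabla f=p_n^\circ$ near $z_n^\circ$. For small $\iota$, only the $n$th piece of $g$ is active at $x_{n+1}^\circ$. With $\vartheta=1/(1+\iota)$, the continuous map $\mathcal Tz=\operatorname{prox}_g(z-\nabla f(z))$ therefore satisfies

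$$\mathcal Tz=x_{n+1}^\circ+\vartheta(z-z_n^\circ)\ \text{ near }z_n^\circ,\qquad \sup_z\|\mathcal Tz-\vartheta z\|<\infty.\tag{5.8}$$

**(d3) The cycle attracts the iterates.** When $x_n=\mathcal Tz_{n-1}$, the state $Z_n=(z_{n-1},y_n)$ obeys $Z_{n+1}=\mathcal F_n(Z_n)$, where

$$\mathcal F_n(z,y)=\big((1+\theta_n-\eta_n)\mathcal Tz+\eta_nz-\theta_ny,\ \ \kappa\mathcal Tz+ay\big).$$

These maps converge uniformly on bounded sets to the map $\mathcal F$ obtained with $(\theta_n,\eta_n)=(\kappa,\varepsilon)$. Set $y_n^\circ=x_n^\circ-v_n^\circ/\kappa+\varepsilon w_{n-1}^\circ$. By (2.5) and (5.8), $Z_n^\circ=(z_{n-1}^\circ,y_n^\circ)$ is a periodic orbit of $\mathcal F$.

Near this orbit, $\mathcal F_n$ is affine with linear part

$$\mathbf M_n=\begin{pmatrix}(1+\theta_n-\eta_n)\vartheta+\eta_n&-\theta_n\\ \kappa\vartheta&a\end{pmatrix}.$$

The limit matrix $\mathbf M$ has characteristic polynomial

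$$\vartheta(\lambda-1)^2+(1-\vartheta)(\lambda-a)(\lambda-\varepsilon).\tag{5.9}$$

This monic quadratic is positive at $\pm1$, and its constant term is less than $1$. Its roots thus lie in the open unit disc, and $\mathbf M$ is a contraction for a suitable norm.

As long as $Z_n-Z_n^\circ$ stays in a fixed small ball,

$$Z_{n+1}-Z_{n+1}^\circ=\mathbf M(Z_n-Z_n^\circ)+o(1),$$

uniformly. So there is an index $n_1\ge1$ such that $Z_n-Z_n^\circ\to0$ whenever $Z_{n_1}$ is close enough to $Z_{n_1}^\circ$.

**(d4) Reaching the cycle from index zero.** The determinant of $\mathbf M_n$ is affine in $\vartheta$. At $\vartheta=1$ it equals $(\nu_n+ae_*)/\tau_n$, which is nonzero by (5.5). Avoiding countably many values of $\iota$, we may assume that every $\mathbf M_n$ is invertible.

By (5.8), $\mathcal F_n-\mathbf M_n$ is continuous and bounded. Brouwer's fixed point theorem then shows that $\mathcal F_n$ is onto. Hence some $(z_{-1},y_0)$, with $x_0=\mathcal Tz_{-1}$, leads to $Z_{n_1}=Z_{n_1}^\circ$. By continuity and (d3), all nearby initial data give $x_n-x_n^\circ\to0$. Finally, $\bar\Theta(x_n)\to0$ would force $(x_n)$ to converge, since $\Theta$ is strongly convex. $\square$

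**Remark 5.4.** For $f(x)=\frac L2x^2$ and $g=0$, the limiting iteration has characteristic polynomial (5.9) with $\vartheta=1-\mu L$. Its roots lie in the open unit disc exactly when $0<\mu L<h_{\rm lin}$. By Proposition 3.3(iii), cycles can thus occur at step sizes for which this quadratic test predicts stability.

### 5.3. A particular case of the parameters

We finish with the parameters of [19, Corollary 5.2].

**Corollary 5.5.** *Assume (1.2). Let $\kappa\in(0,2)$, $\varepsilon\in[0,1)$, $\nu_0>0$, $e_*\ge2/\kappa$ and $s\in[0,e_*)$. Take*

$$\nu_n=n+\nu_0,\qquad \eta_n=\varepsilon(1-s\rho_n/\tau_n).$$

*Suppose that $\mu>0$ and $\mu L<h_*$. This holds in particular if*

$$\mu L<\begin{cases}\dfrac4{4-(2-\kappa)(1+\varepsilon)}&\text{for }\kappa\le1,\\[2mm] (2-\kappa)(1+\varepsilon)&\text{for }\kappa>1.\end{cases}$$

*Then the iterates converge weakly to a point of $S$ and satisfy (5.1) and (5.2). If $e_*>2/\kappa$, they also satisfy (5.3). For $\kappa\le1$, the displayed bound cannot be replaced by any larger number.*

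*Proof.* Condition (CP) is clear. The sequence $W_n$ is a rational function of $n$, equivalent to $(1-\varepsilon)n^2/\kappa$. Hence

$$\dot W_n=\frac{2(1-\varepsilon)}\kappa n+O(1),\qquad e_*(1-\eta_n)\tau_n=(1-\varepsilon)e_*n+O(1).$$

So (CD) holds, and (CD+) holds when $e_*>2/\kappa$. Apply Proposition 3.3 and Theorems 5.1 and 5.3. $\square$

The following values compare the admissible ranges of $\mu L$.

| $(\kappa,\varepsilon)$ | Bound (1.4) | Threshold $h_*$ | $h_{\rm lin}$ |
|---|---|---|---|
| $(1/2,\ 0)$ | $1$ | $8/5$ | $8/5$ |
| $(1,\ 1/2)$ | $1/6$ | $8/5$ | $8/5$ |
| $(1/2,\ 1/2)$ | $1/6$ | $16/7$ | $16/7$ |
| $(0.1,\ 0.9)$ | $1/190$ | $400/39$ | $400/39$ |
| $(1.9,\ 0)$ | $0.1$ | in $[0.1,\ 0.111]$ | $40/39$ |
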